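\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\asc}{\mathrm{asc}}
\newcommand{\des}{\mathrm{des}}
\newcommand{\dasc}{\mathrm{dasc}}
\newcommand{\ddes}{\mathrm{ddes}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\vl}{\mathrm{vl}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\br}{\mathrm{br}}

\begin{document}

\title{Failures of Log-Concavity for Statistics over Pattern-Avoiding Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for almost every pattern $\rho$ and all sufficiently large $n$, none of the
distributions of ascents, descents, peaks, valleys, double ascents, and double descents over
the $\rho$-avoiding permutations of length $n$ is log-concave. More precisely, for a
proportion tending to 1 of the patterns of length $m$, each distribution violates at least
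$m^{1/4-\varepsilon}$ of the log-concavity inequalities once $n$ is large. For double ascents
and double descents, the number of violations tends to infinity with $n$ for every
non-monotone pattern of length at least 4. For the pattern 1324, it tends to infinity for all
six statistics.
\end{abstract}

\section{Introduction}

Write $\mathcal{S}_n$ for the permutations of $[n]=\{1,\dots,n\}$. A permutation
\emph{avoids} $\rho\in\mathcal{S}_m$ if none of its subsequences has the same relative order
as $\rho$, and $\mathcal{S}_n(\rho)$ is the set of such permutations in $\mathcal{S}_n$. We
write $I_m$ and $J_m$ for the increasing and decreasing permutations of length $m$, and
$\rho^r$ and $\rho^c$ for the reverse and complement of $\rho$.

The statistics $\asc$ and $\des$ count the indices $i$ with $\pi_i<\pi_{i+1}$ and
$\pi_i>\pi_{i+1}$, and we apply them to words as well. Double ascents ($\dasc$), double
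descents ($\ddes$), peaks ($\pk$), and valleys ($\vl$) are, respectively, the indices with
\begin{gather*}
\pi_{i-1}<\pi_i<\pi_{i+1},\qquad \pi_{i-1}>\pi_i>\pi_{i+1},\\
\pi_{i-1}<\pi_i>\pi_{i+1},\qquad \pi_{i-1}>\pi_i<\pi_{i+1}.
\end{gather*}
For each of these six statistics, let
$$a_{n,k}^{\stat}(\rho)=\left|\{\pi\in\mathcal{S}_n(\rho)\mid \stat(\pi)=k\}\right|.$$

Bukata, Kulwicki, Lewandowski, Pudwell, Roth, and Wheeland \cite{BKLPRW} studied these
numbers for patterns of length 3. Among the formulas in their paper are
\begin{equation}\label{E:231}
a_{n,k}^{\des}(231)=\frac{1}{k+1}\binom{n-1}{k}\binom{n}{k},\qquad
a_{n,k}^{\pk}(231)=\frac{2^{n-2k-1}}{k+1}\binom{n-1}{2k}\binom{2k}{k}.
\end{equation}
Both are log-concave in $k$, as are the distributions of descents and peaks over all of
$\mathcal{S}_n$. Even where no formula is available, one might hope that this shape persists
for longer patterns. We show that it almost never does.

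Call $k$ a \emph{break} of a sequence $(b_k)$ if $b_k^2<b_{k-1}b_{k+1}$, so that a
log-concave sequence has no breaks. Let $\br_n^{\stat}(\rho)$ be the number of breaks of
$(a_{n,k}^{\stat}(\rho))_{k\ge0}$. The identity $\asc+\des=n-1$ and complementation give
\begin{equation}\label{E:sym}
\br_n^{\asc}(\rho)=\br_n^{\des}(\rho),\qquad
\br_n^{\vl}(\rho)=\br_n^{\pk}(\rho^c),\qquad
\br_n^{\ddes}(\rho)=\br_n^{\dasc}(\rho^c).
\end{equation}

Table \ref{T:results} lists our results, and Section \ref{S:history} reviews earlier work.
Section \ref{S:fixed} reduces the growth of $a_{n,k}^{\des}(\rho)$ and $a_{n,k}^{\pk}(\rho)$,
for fixed $k$, to an extremal problem. We apply this reduction to long patterns in Section
\ref{S:long}, to double ascents and double descents in Section \ref{S:double}, and to 1324 in
Section \ref{S:1324}. The breaks we find lie in the tails of the distributions, and we make
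no claim about unimodality.

\begin{table}[hbt]
\begin{center}
\begin{tabular}{|l|c|l|c|}
\hline
Pattern $\rho\in\mathcal{S}_m$ & Statistics & Number of breaks & Result\\ \hline
almost all, as $m\to\infty$ & all six & $\ge m^{1/4-\varepsilon}$ for large $n$
 & Thm.~\ref{T:long}\\ \hline
$\rho\ne I_m$, $m\ge4$ & $\dasc$ & $\to\infty$ as $n\to\infty$ & Thm.~\ref{T:double}\\ \hline
$\rho\ne J_m$, $m\ge4$ & $\ddes$ & $\to\infty$ as $n\to\infty$ & Thm.~\ref{T:double}\\ \hline
1324 & all six & $\to\infty$ as $n\to\infty$ & Thm.~\ref{T:1324}\\ \hline
\end{tabular}
\end{center}
\caption{Lower bounds on $\br_n^{\stat}(\rho)$}
\label{T:results}
\end{table}

\section{History}\label{S:history}

\subsection{Log-Concavity}

Over $\mathcal{S}_n$, the descent polynomials have only real zeros by a theorem of Frobenius,
and the peak polynomials do by a theorem of Warren and Seneta \cite{WS}. The Narayana
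polynomials, which appear in \eqref{E:231}, share this property. Having only real zeros
implies log-concavity; see Br\"and\'en's survey \cite{Br}. Over pattern classes, Elizalde,
Rivera, and Zhuang \cite{ERZ} raised both questions for the related statistic of big
descents, and reported positive computational evidence for short patterns. We know of no
earlier result on either question for a typical pattern.

\subsection{Fixed Values of a Statistic}

Br\"and\'en and Mansour \cite{BM} found the asymptotic form of the number of pattern-avoiding
words over a fixed alphabet. Their exponent is governed by the states of an automaton that
have the largest number of loops, and Lemma \ref{L:count} below adapts their argument. The
encoding of permutations with few monotone runs by words is standard; see \cite{AAR,St}.

Gil and Tomasko \cite{GT} counted pattern-avoiding permutations with at most one descent.
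Their formula shows that $a_{n,1}^{\des}(1324)$ is cubic in $n$. The generating function
recorded for Zabrocki's sequence A098994 \cite{OEIS} gives degree 11 for
$a_{n,3}^{\des}(1324)$. Since $11>3\cdot3$, one break for this pattern and statistic can
already be deduced from these data.

Fox \cite{Fox} showed that Stanley--Wilf limits are typically superpolynomial in the length
of the pattern. His construction is an essential ingredient of Section \ref{S:long}.

\section{Few Descents or Few Peaks}\label{S:fixed}

In this section $\stat\in\{\des,\pk\}$, and $\rho\ne I_m$ is a pattern of length $m\ge3$. We
abbreviate $a_{n,k}^{\stat}(\rho)$ to $a_{n,k}$. Asymptotic statements refer to $n\to\infty$
with $\rho$ and $k$ fixed, and $\asymp$ denotes equality up to bounded factors.

\begin{lemma}\label{L:positive}
Every subset of $[n-1]$ without two consecutive elements is the descent set of a member of
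$\mathcal{S}_n(\rho)$. In particular, $a_{n,k}>0$ for large $n$.
\end{lemma}

\begin{proof}
Such a set is the descent set of a skew sum of increasing permutations, and also of a direct
sum of copies of 1 and 21. Both families are closed under taking patterns. Their only common
member of length $m\ge3$ is $I_m$, so one of the two families avoids $\rho$.
\end{proof}

We next encode permutations by words over the positive integers. If $\stat=\des$, put $p=1$
and call every letter \emph{rising}. If $\stat=\pk$, put $p=2$ and call the even letters
\emph{rising} and the odd letters \emph{falling}. Let $A_k=[p(k+1)]$.

Given a word $w$, form the permutation $\pi(w)$ by listing the positions of the letter 1,
then those of the letter 2, and so on. The positions of a rising letter are listed in
increasing order, and those of a falling letter in decreasing order. We say that the entry $v$
of $\pi(w)$ \emph{has letter} $w_v$. The subsequences of $w$ encode the patterns of $\pi(w)$,
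and we call $w$ \emph{avoiding} if $\pi(w)$ avoids $\rho$.

Suppose $\pi\in\mathcal{S}_n$ and $\stat(\pi)=j$. No word over $A_k$ encodes $\pi$ if $j>k$.
If $j\le k$, the number of such words is
$$\binom{n+k-j}{k-j}\quad\text{for }\des,\qquad
[t^{k-j}]\,\frac{2^{2j+1}(1+t)^{n-1-2j}}{(1-t)^{n+1}}\quad\text{for }\pk.$$
These are the ordinary and enriched order polynomials of $\pi$; the second formula is due to
Stembridge \cite[Theorem 4.1]{St}. Each is a polynomial in $n$ of degree $k-j$. Hence the
number $W_{n,k}$ of avoiding words of length $n$ over $A_k$ satisfies
\begin{equation}\label{E:W}
W_{n,k}\asymp\sum_{j\le k}n^{k-j}a_{n,j}\asymp a_{n,k}+nW_{n,k-1},
\qquad\text{where }W_{n,-1}=0.
\end{equation}

Call a set of letters \emph{free} if every word over it is avoiding. Put $g=\des(\rho)$ if
$\stat=\des$, and $g=m-1$ if $\stat=\pk$.

\begin{lemma}\label{L:free}
No free set has more than $g$ letters. For $\des$, every set of $g$ letters is free. For
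$\pk$, the set $\{c_1<\dots<c_g\}$ is free if and only if, for every $j$, the letter $c_j$ is
falling exactly when $\rho_j<\rho_{j+1}$.
\end{lemma}

\begin{proof}
For $\des$, this holds because $\rho$ has $g+1$ maximal increasing runs. For $\pk$, any $m$
letters encode $\rho$, with one entry for each letter. If $c_j$ has the same direction as the
step from $\rho_j$ to $\rho_{j+1}$, these two entries can share $c_j$, so the set is not
free. If no $c_j$ has this property, then induction on $j$ shows that $\rho_{j+1}$ needs a
letter larger than $c_j$. This is impossible for $j=m-1$.
\end{proof}

A set of $g$ letters divides the rest of $A_k$ into $g+1$ possibly empty gaps. By Lemma
\ref{L:free}, freeness prescribes the length of each gap modulo $p$, independently of $k$.
Taking every gap shorter than $p$ gives the least index $k_0$ such that $A_{k_0}$ contains a
free $g$-set, and shows that $k_0+1\le g\le m-1$. Call $p$ consecutive letters a
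\emph{block}. Every free $g$-set in $A_k$ arises from the one in $A_{k_0}$ by inserting
$k-k_0$ blocks into its gaps.

A \emph{chain of length $d$} over $A_k$ is a sequence $S_0,x_1,S_1,\dots,x_d,S_d$ of $g$-sets
$S_i\subseteq A_k$ and letters $x_i\in A_k\setminus S_{i-1}$ such that every word in
\begin{equation}\label{E:chain}
S_0^*\,x_1\,S_1^*\cdots x_d\,S_d^*
\end{equation}
is avoiding. Here $S^*$ is the set of all words over $S$. We use three facts about chains.
\begin{itemize}
\item[(C1)] If we keep some of the sets $S_i$, together with $x_{i+1}$ for each kept set but
the last, we obtain a chain.
\item[(C2)] Suppose that $S_0,\dots,S_d$ are $g$-sets, consecutive ones being distinct, and
that every word in $S_0^*\cdots S_d^*$ is avoiding. Choosing $x_i\in S_i\setminus S_{i-1}$
gives a chain.
\item[(C3)] A given set $T$ equals $S_{i-1}\cup\{x_i\}$ for at most $m-1$ indices $i$.
Indeed, $T$ is not free, so some word of length $m$ over $T$ encodes $\rho$, and each such
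index can supply any one letter of that word.
\end{itemize}
For $k\ge k_0$, let $d_k$ be the greatest length of a chain over $A_k$, which is finite by
(C3). For $k>k_0$, let $\Delta_k=d_k-d_{k-1}$.

\begin{lemma}\label{L:count}
If $k<k_0$, then $W_{n,k}/g^n$ decays exponentially. If $k\ge k_0$, then
$a_{n,k}\le W_{n,k}\asymp n^{d_k}g^n$. If $k=k_0$ or $\Delta_k\ge2$, then also
$a_{n,k}\asymp n^{d_k}g^n$.
\end{lemma}

\begin{proof}
Since $x_i\notin S_{i-1}$, each word in \eqref{E:chain} factors uniquely. A chain of length
$d$ therefore gives $\binom nd g^{n-d}$ avoiding words of length $n$.

For the upper bound, list the words of length $m$ over $A_k$ that encode $\rho$. While
reading a word, record for each listed word its longest prefix that has appeared as a
subsequence. This record changes a bounded number of times. Grouping the avoiding words by
the sequence of letters that change the record splits them into finitely many sets
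$$B_0^*\,y_1\,B_1^*\cdots y_r\,B_r^*,$$
where $B_i$ consists of the letters that leave the current record unchanged. Each $B_i$ is
free, and $y_i\notin B_{i-1}$. The sets $B_i$ of size $g$, with the letters that follow them,
form a chain as in (C1). So there are at most $d_k+1$ of them, and none if $k<k_0$. The
displayed set has generating function $z^r\prod_i(1-|B_i|z)^{-1}$, which gives the upper
bounds. The last assertion follows from \eqref{E:W}.
\end{proof}

For example, \eqref{E:231} shows that $d_k=2k$ for $\rho=231$ and either statistic.

If $b_i,\dots,b_j$ are positive and there is no break strictly between $i$ and $j$, then the
successive ratios weakly decrease, so
\begin{equation}\label{E:ratio}
b_j/b_{j-1}\le (b_j/b_i)^{1/(j-i)}.
\end{equation}

\begin{lemma}\label{L:break}
Suppose that $k_0<i<j$, that $\Delta_i,\Delta_j\ge2$, and that $\Delta_j>(d_j-d_i)/(j-i)$.
Then for all large $n$, the sequence $(a_{n,k})_k$ has a break strictly between $i$ and $j$.
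\end{lemma}

\begin{proof}
The terms are positive by Lemma \ref{L:positive}. By Lemma \ref{L:count}, the left side of
\eqref{E:ratio} has order at least $n^{\Delta_j}$, while the right side has order
$n^{(d_j-d_i)/(j-i)}$.
\end{proof}

\section{Avoiding a Long Pattern}\label{S:long}

The following is our main result.

\begin{theorem}\label{T:long}
Fix $0<\varepsilon<1/4$. As $m\to\infty$, a proportion tending to 1 of the patterns
$\rho\in\mathcal{S}_m$ satisfy
$$\br_n^{\stat}(\rho)\ge m^{1/4-\varepsilon}$$
for every $\stat\in\{\asc,\des,\dasc,\ddes,\pk,\vl\}$ and every $n$ that is sufficiently
large in terms of $m$.
\end{theorem}

For descents and peaks, we show that the increments $\Delta_k$ start out polynomial in $m$,
that their running maximum grows by a factor of at most $2m$ at a time, and that they
eventually become superpolynomial in $m$. They must therefore set many records, and records
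produce breaks. The first two facts hold for every pattern covered by Section \ref{S:fixed}.

\begin{lemma}\label{L:slow}
We have $d_{k_0+1}+1\le 2m^3$. For $k\ge k_0+2$,
$$\Delta_k\le 2m\,\frac{d_{k-1}+1}{k-k_0-1}.$$
\end{lemma}

\begin{proof}
The alphabet $A_{k_0+1}$ has at most $2m$ letters and contains $g+1\le m$ free $g$-sets. By
(C3), $d_{k_0+1}\le 2m^2(m-1)$, which gives the first claim.

Now take a chain of length $d=d_k$ over $A_k$, and put $u=k-k_0-1$. Let
$T_i=S_i\cup\{x_{i+1}\}$ for $i<d$, and let $T_d=S_d$. There are $k-k_0$ pairwise disjoint
blocks that miss $S_i$, so at least $u$ blocks miss $T_i$. At most $p(g+1)\le2m$ blocks meet
$T_i$. A uniformly random block of $A_k$ thus misses $T_i$ with probability at least
$u/(u+2m)$, and some block $P$ misses at least this fraction of the sets $T_i$.

Keep the corresponding $S_i$ as in (C1), and subtract $p$ from every letter above $P$. This
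preserves the order and the directions of the letters, so it yields a chain over $A_{k-1}$.
Hence $d_{k-1}+1\ge(d_k+1)u/(u+2m)$, which is the second claim.
\end{proof}

A set of points in the plane \emph{has an $r$-grid} if there are $r$ disjoint intervals on
each axis such that each of the $r^2$ products contains a point of the set. We identify the
entry $\pi_i$ of a permutation with the point $(i,\pi_i)$. The next lemma and its proof are
due to Fox \cite{Fox}, up to the choice of constants.

\begin{lemma}\label{L:fox}
Let $h\ge1$ and $N=2^h$. Some $M\subseteq[N]^2$ with $|M|\ge N^{3/2}/8$ has no
$10h^2$-grid.
\end{lemma}

\begin{proof}
There are fewer than $2N$ dyadic intervals in $[N]$, and each element lies in $h+1$ of them.
Keep each product of two dyadic intervals independently with probability $2^{-1/(2h)}$. Let
$M$ consist of the points for which all $(h+1)^2$ products containing them are kept. The
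expected size of $M$ is at least $N^{3/2}/4$.

Let $r=10h^2$, and suppose that $M$ has an $r$-grid, which we may take to consist of
intervals of $[N]$. Replace each interval by the smallest dyadic interval containing it. An
interval with at least two elements contains both middle elements of its replacement, so
disjoint intervals have distinct replacements. All $r^2$ products of replacements meet $M$,
so they were kept. The probability of an $r$-grid is therefore at most
$$(2N)^{2r}2^{-r^2/(2h)}=2^{r(2-3h)}\le N^{-10}.$$
The outcomes without a grid contribute at least $N^{3/2}/4-N^{-8}\ge N^{3/2}/8$ to the
expected size of $M$.
\end{proof}

Turning $M$ into a chain takes some care, because a single free $g$-set is only one letter
short of encoding $\rho$. We give each row of $M$ its own $g-1$ letters and let the rows
share only the last letter.

\begin{lemma}\label{L:fast}
Suppose that, for some $L$, the last $L$ entries of $\rho$ include neither $1$ nor $m$ and
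have a $30h^2$-grid. Let $N=2^h$. Then $d_k+1\ge N^{3/2}/8$ for some $k$ with $k_0<k<mN$.
\end{lemma}

\begin{proof}
Since $\rho$ contains 321, we have $g\ge2$. Let $S=\{c_1<\dots<c_g\}$ be the free $g$-set in
$A_{k_0}$, and define $k$ by $k+1=N(k_0+2)\le mN$. Divide $A_k$ into $N$ translates of
$A_{k_0}$ followed by $N$ blocks. Number the translates $1,\dots,N$ from left to right if $m$
precedes $1$ in $\rho$, and from right to left otherwise. Let $C_i$ be the copy of
$\{c_1,\dots,c_{g-1}\}$ in translate $i$. Let $y_1<\dots<y_N$ be the letters of the final $N$
blocks that have the same direction as $c_g$.

Take $M$ from Lemma \ref{L:fox}, and list the sets $C_i\cup\{y_j\}$, for $(i,j)\in M$, in
increasing order of $i$. For fixed $i$, let $j$ increase if $c_g$ is rising and decrease if
$c_g$ is falling. These $|M|$ sets are distinct. By (C2), it suffices to show that a word $w$
is avoiding whenever it is a concatenation of words over these sets, in this order.

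The entries of $\pi(w)$ that come from sets with a given $i$ form an interval of values,
which we call \emph{strip} $i$. Call an entry \emph{outer} if its letter is some $y_j$, and
\emph{inner} otherwise. All inner entries precede all outer entries. By our ordering of the
$j$, the outer entries of one strip form a monotone sequence with the direction of $c_g$.
Each strip is therefore encoded by a word over $S$, and so it avoids $\rho$.

Suppose that $\pi(w)$ has an occurrence of $\rho$. Inner entries from different strips appear
in the opposite order to that of $1$ and $m$ in $\rho$. So if the entries playing $1$ and $m$
are both inner, they lie in one strip. That strip then contains the whole occurrence, which
is impossible.

Thus one of these two entries is outer, and so are the last $L$ entries of the occurrence.
The outer entries consequently have a $3r$-grid, where $r=10h^2$. Choose one entry from each
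cell. Chosen entries from horizontal bands $t$ and $t+3$ cannot share a strip, since that
strip would contain the chosen entries of bands $t+1$ and $t+2$, and these do not form a
monotone sequence. In the same way, chosen entries from vertical bands $t$ and $t+3$ cannot
share a letter. Keep every third band in each direction, and send an entry in strip $i$ with
letter $y_j$ to $(i,j)$. This gives an $r$-grid in $M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:long}]
Let $h=\lfloor m^{1/4-\varepsilon/2}\rfloor$, $G=30h^2$, and
$L=\lceil m^{1-\varepsilon}\rceil$. Choose $G$ disjoint intervals of size
$\lfloor L/G\rfloor$ among the last $L$ positions, and $G$ disjoint intervals of values of
size $\lfloor m/G\rfloor$. For large $m$, a uniformly random $\rho$ misses a given cell with
probability at most
$$\left(1-\lfloor m/G\rfloor/m\right)^{\lfloor L/G\rfloor}\le e^{-L/(4G^2)}.$$
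So the hypothesis of Lemma \ref{L:fast} fails with probability at most
$2L/m+G^2e^{-L/(4G^2)}$, which tends to 0. Fix a pattern that satisfies it.

Let $\stat\in\{\des,\pk\}$. For $k>k_0$, let $R_k$ be the maximum of $2m^3$ and the
$\Delta_j$ with $k_0+2\le j\le k$. The first part of Lemma \ref{L:slow} gives
$d_k+1\le(k-k_0)R_k$, and the second part then gives $R_{k+1}\le2mR_k$. By Lemma
\ref{L:fast}, some $R_k$ is at least $2^{h/2}/(8m)$. So there are indices $j_1<\dots<j_J$
with $R_{j_t}>R_{j_t-1}$, where
$$J\ge\frac{\log_2\left(2^{h/2}/(16m^4)\right)}{\log_2(2m)}=\frac{h}{2\log_2(2m)}-4.$$
Each $\Delta_{j_t}$ is at least 2. Among the increments $\Delta_j$ with $j_t<j\le j_{t+2}$,
of which there are at least two, the last is strictly the largest, so it exceeds their
average. Lemma \ref{L:break} gives a break in each of the intervals
$(j_1,j_3),(j_3,j_5),\dots$. For large $m$, and then for all large $n$,
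$$\br_n^{\stat}(\rho)\ge J/2-1\ge m^{1/4-\varepsilon}.$$

The pattern $\rho^c$ satisfies the same hypothesis, so \eqref{E:sym} handles $\asc$ and
$\vl$. Since $\rho$ is not monotone, $\dasc$ and $\ddes$ are covered by Theorem
\ref{T:double} below.
\end{proof}

\section{Double Ascents and Double Descents}\label{S:double}

For these two statistics the pattern need not be typical.

\begin{theorem}\label{T:double}
Let $\rho\in\mathcal{S}_m$ with $m\ge4$. As $n\to\infty$, we have
$\br_n^{\dasc}(\rho)\to\infty$ if $\rho\ne I_m$, and $\br_n^{\ddes}(\rho)\to\infty$ if
$\rho\ne J_m$.
\end{theorem}

By \eqref{E:sym}, it is enough to treat $\dasc$. We use the notation of Section
\ref{S:fixed} with $\stat=\des$, so that $k_0=g-1$. We need a lower bound on $d_k$ that holds
for every $\rho\ne I_m$. By \eqref{E:231}, it is attained when $\rho=231$.

\begin{lemma}\label{L:base}
For $\stat=\des$ and $k\ge k_0$, we have $d_k\ge(m-1)(k-k_0)$.
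\end{lemma}

\begin{proof}
Let $s=k-k_0$, so that $A_k=[g+s]$. We may assume $s\ge1$. For $v\in[m]$, let
$r(v)\in\{0,\dots,g\}$ be the number of maximal increasing runs of $\rho$ that precede the
run containing the value $v$.

Take $s$ counters $\tau(1),\dots,\tau(s)$, all initially 1. In round $v$, for
$v=1,\dots,m-1$, advance the counters from $v$ to $v+1$ one at a time. Use the order
$s,\dots,1$ if $v+1$ lies to the right of $v$ in $\rho$, and the order $1,\dots,s$ otherwise.
At every moment $r(\tau(y))$ is weakly increasing in $y$. So the $s$ letters $y+r(\tau(y))$
are distinct, and their complement in $A_k$ is a $g$-set. Let $S_i$ be this set after $i$
advances. If advance $i$ moves counter $y$ from $v$ to $v+1$, let $x_i=y+r(v)$, which is not
in $S_{i-1}$. We claim that this is a chain; its length is $(m-1)s$.

Read a word of the form \eqref{E:chain}, making advance $i$ upon reading $x_i$. While
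$\tau(y)=v$, the letter $y+r(v)$ can occur only as the $x_i$ that advances counter $y$.

Suppose that a subsequence $c(1)\cdots c(m)$ encodes $\rho$, and put $y(v)=c(v)-r(v)$. As $v$
runs through $\rho$ from left to right, $c(v)$ weakly increases, and it strictly increases at
each descent. Hence $y(v)$ weakly increases and lies in $[s]$. We show by induction that
$\tau(y(v))\ge v$ just before $c(v)$ is read. This is clear for $v=1$. If it holds for $v$,
the previous paragraph shows that $\tau(y(v))\ge v+1$ just after $c(v)$ is read. In round
$v$, counter $y(v+1)$ is advanced no later than counter $y(v)$, which completes the step. For
$v=m$, we conclude that a counter reaches $m+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:double}]
Let $b_{n,j}=a_{n,n-j}^{\dasc}(\rho)$. Suppose that a permutation has $k+1$ maximal
increasing runs of length at least 2, and $u$ of length 1. Then $n-\dasc=2k+2+u$. By Lemma
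\ref{L:positive}, $b_{n,j}>0$ for fixed $j\ge2$ and large $n$.

Deleting the runs of length 1 leaves a permutation with exactly $k$ descents, and there are
$O(n^u)$ ways to restore them. Put $e_k=d_k-2k$. For $j\ge2k_0+2$, Lemma \ref{L:count} gives
\begin{equation}\label{E:b}
b_{n,j}=O\left(n^{j-2+e}g^n\right),\qquad e=\max\{e_k\mid k\ge k_0,\ 2k+2\le j\}.
\end{equation}

Call $k>k_0$ a \emph{record} if $e_k>e_{k'}$ whenever $k_0\le k'<k$. Since $m\ge4$, Lemma
\ref{L:base} shows that there are infinitely many records. At a record, $\Delta_k\ge3$, so
$a_{n,k}^{\des}(\rho)\asymp n^{d_k}g^n$. Only $O(n^{d_{k-1}+1}g^n)$ of these permutations
have a run of length 1. Together with \eqref{E:b}, this gives
$b_{n,2k+2}\asymp n^{2k+e_k}g^n$.

Let $k'<k$ be consecutive records, and let $\eta=e_k-e_{k'}>0$. By \eqref{E:b}, the ratio
$b_{n,2k+2}/b_{n,2k+1}$ has order at least $n^{1+\eta}$, whereas
$$\left(b_{n,2k+2}/b_{n,2k'+2}\right)^{1/(2k-2k')}\asymp n^{1+\eta/(2k-2k')}.$$
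For large $n$ this violates \eqref{E:ratio}, so there is a break strictly between $2k'+2$ and
$2k+2$. Different pairs of consecutive records give different breaks.
\end{proof}

\section{Avoiding 1324}\label{S:1324}

A pattern of length 4 already gives an unbounded number of breaks for every statistic.

\begin{theorem}\label{T:1324}
For each $\stat\in\{\asc,\des,\dasc,\ddes,\pk,\vl\}$, we have $\br_n^{\stat}(1324)\to\infty$
as $n\to\infty$.
\end{theorem}

We prove that $d_k=6k-\Theta(\log k)$ as $k\to\infty$, for both descents and peaks. Call a
word \emph{good} if it has no subsequence $e_1e_2e_3e_4$ with $e_1\le e_3<e_2\le e_4$. A word
of rising letters is good exactly when it encodes a 1324-avoiding permutation.

The first step of the next proof is a version of an observation of B\'ona \cite{Bo}. The
factorization that follows it is modeled on the staircase decomposition of Bevan, Brignall,
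Elvey Price, and Pantone \cite{BBEP}.

\begin{lemma}\label{L:upper}
A nonempty good word $w$ over $[K]$ satisfies $\des(w)\le2K-2$ and
$\asc(w)\le4K-\frac13\log_2K$.
\end{lemma}

\begin{proof}
At a descent of a good word, either the lower letter is smaller than all earlier letters, or
the upper letter is larger than all later letters. Each case occurs at most $K-1$ times. This
proves the first bound. Let $E=4K-\asc(w)$. We show that $K\le8^E$.

\medskip\noindent\emph{Step 1: a factorization.}
Put $t_0=0$. While $t_{i-1}$ is less than the length of $w$, let $\theta_i$ be the least of
the first $t_{i-1}+1$ letters, and let $t_i$ be the last position holding a letter that is at
least $\theta_i$. This gives $w=F_1\cdots F_q$, where $F_i$ occupies positions
$t_{i-1}+1,\dots,t_i$. Call a letter of $F_i$ \emph{high} if it is at least $\theta_i$, and
\emph{low} otherwise. Each factor begins and ends with a high letter, and consecutive factors
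meet at a descent.

Put $\theta_0=K+1$ and $\theta_{q+1}=1$. The sets $B_i=\{\theta_{i+1},\dots,\theta_i-1\}$,
for $0\le i\le q$, partition $[K]$. The high letters of $F_i$ lie in $B_{i-1}$ and its low
letters lie in $B_i$. Moreover:
\begin{itemize}
\item[(L)] the low letters of $F_i$ have no subsequence $e_1e_2e_3$ with $e_1\le e_3<e_2$;
\item[(H)] the high letters of $F_i$ have no subsequence $e_2e_3e_4$ with $e_3<e_2\le e_4$.
\end{itemize}
For (L), the last letter of $F_i$ would serve as $e_4$. For (H), the first occurrence of
$\theta_i$ would serve as $e_1$.

Call an ascent \emph{low} or \emph{high} if both its letters are. By (L), a low ascent
starting with $y$ starts at the last $y$ of its factor. By (H), a high ascent ending with $x$
ends at the first $x$ of its factor. So each letter starts at most one low ascent and ends at
most one high ascent. Let $\alpha_i$ count the letters of $B_i$ that start no low ascent, and
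$\beta_i$ those that end no high ascent. Let $\delta_i$ count the descents in $F_i$ whose
letters are both low or both high. Denote the totals by $\alpha$, $\beta$, and $\delta$.

Inside the factors, the number $\nu$ of steps from low to high equals the number from high to
low. Hence $\asc(w)=2K-\alpha-\beta+\nu$ and $\nu+\delta+q-1=\des(w)\le2K-2$. It follows that
\begin{equation}\label{E:loss}
\alpha+\beta+\delta+q<E.
\end{equation}

\medskip\noindent\emph{Step 2: two parameters are less than $E$.}
Let $h_i$ be the greatest length of a strictly increasing subsequence of low letters of
$F_i$. An ascent $xx'$ \emph{covers} the real numbers strictly between $x$ and $x'$. Let
$f_i$ be the greatest number of high ascents of $F_i$ that cover a common number, and let
$f_{q+1}=0$. We claim that
\begin{equation}\label{E:fh}
h_i\le f_{i+1}+\beta_i,\qquad f_i\le h_i+1+\delta_i+\alpha_i.
\end{equation}

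For the first inequality, take an increasing subsequence $y_1<\dots<y_h$ of low letters of
$F_i$. All but at most $\beta_i$ of them end a high ascent $zy_j$, which lies in $F_{i+1}$.
Here $z<y_1$: this is clear for $j=1$, and for $j>1$ it follows by applying goodness to
$y_1y_jzy_j$. So all these ascents cover $y_1-\frac12$.

For the second, let high ascents covering a common number start at positions
$s_1<\dots<s_f$ of $F_i$. Goodness, applied to $y\,w_{s_j}\,y'\,w_{s_f+1}$, shows the
following.
\begin{itemize}
\item[$(*)$] If a low letter $y$ of $F_i$ occurs before $s_j$, and a low letter $y'$ occurs
between $s_j$ and $s_f$, then $y'<y$.
\end{itemize}
There is a descent between $s_j$ and $s_{j+1}$. So at least $f-1-\delta_i$ of the intervals
$(s_j,s_{j+1})$ contain a low letter. For each such interval, let $y_j$ be its largest low
letter. By $(*)$, the $y_j$ strictly decrease with $j$. Discard the at most $\alpha_i$ of
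them that start no low ascent.

For a remaining $y_j$, the last occurrence in $F_i$ is followed by a larger low letter. By
maximality it is not in $(s_j,s_{j+1})$, and by $(*)$ it is not in $(s_{j+1},s_f)$. So it
comes after $s_f$. If $j<j'$, the last $y_{j'}$ precedes the last $y_j$, since otherwise
$y_{j'}y_jy_{j'}$ violates (L). These last occurrences thus form an increasing subsequence,
which proves \eqref{E:fh}.

Iterating \eqref{E:fh} and using \eqref{E:loss} gives $f_i,h_i<E$ for all $i$. Now reverse
and complement $w$, keeping the same factors. This preserves goodness and exchanges high with
low, (H) with (L), and $\alpha$ with $\beta$. The proof of \eqref{E:fh} used only goodness,
(H), (L), and the location of the letters of each $B_i$, so it applies again. Hence strictly
increasing subsequences of high letters of $F_i$ also have length less than $E$.

\medskip\noindent\emph{Step 3: counting the letters.}
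Make $[K]$ a forest with $\beta$ roots by letting $z$ be the parent of $x$ whenever $zx$ is a
high ascent. Consider a path $x_0,\dots,x_\ell$ from a root, with $\ell\ge1$. Its ascents lie
in one factor $F_i$, and the first occurrences of $x_0<\dots<x_\ell$ in $F_i$ come in this
order. So $\ell<E$.

Let $x'>x_j$ be another child of $x_{j-1}$. The first $x'$ precedes the first $x_j$, since
otherwise $x_jx_{j-1}x'$ violates (H). Applying (H) to $x'x_{j-1}x_\ell$ now gives
$x'>x_\ell$, so the ascent $x_{j-1}x'$ covers $x_\ell$. Suppose that $x_j$ is the $n_j$th
largest child of $x_{j-1}$. We have shown that $\sum_j(n_j-1)\le f_i<E$, and so
$\sum_jn_j<2E$.

A letter is determined by its root and the composition $(n_1,\dots,n_\ell)$, which is empty
for a root. There are at most $4^E$ compositions with sum less than $2E$. Therefore
$K\le\beta4^E\le8^E$.
\end{proof}

A doubling construction matches this bound. Call a good word \emph{full of order $k$} if its
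set of letters is $[k+1]$, its adjacent letters differ, and both the first occurrences and
the last occurrences of its letters come in decreasing order.

\begin{lemma}\label{L:lower}
For every $k\ge0$, there is a full word of order $k$ with $2k$ descents and length at least
$6k-9\log_2(k+2)$.
\end{lemma}

\begin{proof}
The words $1$ and $2121$ settle $k=0$ and $k=1$. Take such a word of order $k$ and length
$n$, and let $u\in\{2,3\}$. We construct a full word of order $k'=2k+u$ with $2k'$ descents
and length $n'=n+6k+3u$. This suffices, because $6k'-n'\le6k-n+9$ and $k'+2\ge2(k+2)$.

Append a new smallest letter, prepend $u-1$ new largest letters in decreasing order, and
renumber. The result $w$ is full of order $\kappa=k+u$ and has $k'$ descents. Let
$\pi=\pi(w)$, with all letters rising. Then $\pi$ avoids 1324, begins with its maximum, and
ends with 1. By fullness it has $\kappa$ descents, one at each change of letter, and each
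descent goes from a right-to-left maximum to a left-to-right minimum.

Define a word $v$ by letting $v_i$ be the index of the maximal increasing run of $w$ that
contains position $\pi_i$. The positions in one run of $w$ form an interval of values of
$\pi$. They appear in $\pi$ in increasing order and have distinct letters, so no two of them
are adjacent in $\pi$. Thus $v$ is good, has distinct adjacent letters, and has the same
descent set as $\pi$. Its set of letters is $[k'+1]$, and it begins with $k'+1$ and ends
with 1.

Let $P_jQ_j$, for $1\le j\le\kappa$, be the descents of $v$ from left to right. Each $P_j$ is
larger than all later letters, and each $Q_j$ is smaller than all earlier letters. Put
$Q_0=P_1=k'+1$ and $P_{\kappa+1}=Q_\kappa=1$. The letters up to $P_j$ are at least $Q_{j-1}$,
and those from $Q_j$ onward are at most $P_{j+1}$. Since every letter occurs,
$Q_{j-1}\le P_{j+1}+1$.

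Between $P_j$ and $Q_j$, insert $y_1x_1\cdots y_rx_r$, where the pairs $(y_i,x_i)$ run from
$(Q_{j-1}-1,P_j)$ to $(Q_j,P_{j+1}+1)$ and each step lowers one coordinate by 1. In this
insertion every $y$ is smaller than every $x$, and
$$r=(Q_{j-1}-Q_j)+(P_j-P_{j+1})-1.$$
In all we insert $2k'-\kappa$ pairs. The new word therefore has $2k'$ descents and length
$n+u+2(2k'-\kappa)=n'$, and its adjacent letters differ. The first occurrences of
$k',\dots,1$ are among the $y$'s, and the last occurrences of $k'+1,\dots,2$ are among the
$x$'s, in decreasing order in both cases.

It remains to check goodness. An inserted $y$ is at most every earlier letter, and is smaller
than every letter before its insertion. An inserted $x$ is at least every later letter, and
is larger than every letter after its insertion. Suppose that $e_1e_2e_3e_4$ is a forbidden
subsequence. If $e_2$ is inserted, then it is an $x$, and $e_4$ is an equal $x$ of the same
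insertion. It follows that $e_3$ and $e_1$ are equal $y$'s of that insertion. Then two of its
pairs coincide, which is impossible. The same argument applies if $e_3$ is inserted. So $e_2$
and $e_3$ come from $v$. An inserted $e_1$ can be replaced by the $Q_j$ that follows its
insertion, and an inserted $e_4$ by the $P_j$ that precedes its insertion. This contradicts
the goodness of $v$.
\end{proof}

\begin{lemma}\label{L:six}
For $\rho=1324$ and $\stat\in\{\des,\pk\}$, we have $6k-d_k=\Theta(\log k)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
For descents, $g=1$. A chain of length $d$ with $S_i=\{c_i\}$ gives the good word
$c_0x_1c_1\cdots x_dc_d$ over $[k+1]$, which has at least $d$ ascents and descents in total.
By Lemma \ref{L:upper},
\begin{equation}\label{E:six}
d_k\le6k+4-\tfrac13\log_2(k+1).
\end{equation}
Repeating a letter in place preserves goodness. So by (C2), a full word of order $k$ and
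length $n$ gives a chain of length $n-1$, and Lemma \ref{L:lower} supplies the lower bound.

For peaks, the sets of a chain have the form $S_i=\{\ell_i<c_i<r_i\}$, with $c_i$ even and
$\ell_i,r_i$ odd. We have $S_i\ne S_{i+1}$, since otherwise the words of
$S_i^*x_{i+1}S_{i+1}^*$ would include every arrangement of four distinct letters. We also
have $\ell_{i+1}\le\ell_i$ and $r_{i+1}\le r_i$, since otherwise
$\ell_ic_{i+1}\ell_{i+1}r_{i+1}$ or $\ell_ir_ic_ir_{i+1}$ encodes 1324. One of these two
inequalities is strict for at most $2k$ indices $i$. For every other index, $c_i<c_{i+1}$,
since otherwise $\ell_ic_ic_{i+1}r_{i+1}$ encodes 1324. The word $c_0\cdots c_d$ is good and
uses at most $k+1$ letters, so Lemma \ref{L:upper} again gives \eqref{E:six}.

Conversely, let $w$ be full of order $k-1$ and length $n$. Put
$\lambda_t=\min(w_1,\dots,w_t)$ and $\mu_t=\max(w_t,\dots,w_n)$, and let
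$$S_t=\{2\lambda_t-1,\ 2w_t,\ 2\mu_t+1\}\subseteq A_k.$$
Consecutive sets differ. Consider the permutation encoded by a word in $S_1^*\cdots S_n^*$.
An entry from $S_t^*$ with letter $2\lambda_t-1$ is a left-to-right minimum, and one with
letter $2\mu_t+1$ is a right-to-left maximum. So in an occurrence of 1324, the entries
playing 2 and 3 have letters $2w_t$ and $2w_{t'}$, where $t<t'$ and $w_{t'}<w_t$. The letter
of the entry playing 1 is at least $2\lambda_t-1$ and at most $2w_{t'}$, so
$\lambda_t\le w_{t'}$. Likewise $\mu_{t'}\ge w_t$. This contradicts the goodness of $w$. By
(C2), $d_k\ge n-1$, and Lemma \ref{L:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1324}]
Let $\stat\in\{\des,\pk\}$. By Lemma \ref{L:six}, $d_k/k\to6$. The $\Delta_k$ are integers,
so infinitely many of them are at least 6. Since $6k-d_k\to\infty$, we can choose
$j_1<j_2<\cdots$ such that $\Delta_{j_t}\ge6$ and $6j_t-d_{j_t}$ strictly increases with $t$.
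Then
$$\frac{d_{j_{t+1}}-d_{j_t}}{j_{t+1}-j_t}<6\le\Delta_{j_{t+1}}.$$
By Lemma \ref{L:break}, each interval $(j_t,j_{t+1})$ contains a break once $n$ is large.
This proves the theorem for $\des$ and $\pk$, and hence for $\asc$. Reverse-complementation
fixes 1324 and exchanges peaks with valleys, which gives the result for $\vl$. The remaining
two statistics are covered by Theorem \ref{T:double}.
\end{proof}

\end{document}
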